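# Sparse Covariance Estimation Under Four Moments: The Exact Minimax Error and the Price of an Unknown Moment Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a $d$-dimensional distribution has fourth moments at most $K$ and a covariance matrix with $s$ nonzero entries. An $\ell^1$-penalized Huber estimator tuned with $K$ is known to have squared Frobenius error $O(Ks\log d/n)$. We improve this result in two directions. First, we find the exact asymptotic minimax error. For $2d\le s=o(d^2)$ and $\log(d^2/s)=o(n)$, it is $(2+o(1))K(s-d)\log(d^2/s)/n$, and a polynomial-time estimator attains it without knowing $s$. This is a case of a formula in the inverse binary entropy, which also covers the $\ell^1$ loss and, for very sparse matrices, sample sizes of order $\log d$. Second, we remove the need to know $K$. When $K$ and $s$ are both unknown, the optimal squared error has order $Ks\min\{(\log d/n)^{2/3},\,d\log d/n\}$, and a tuning-free estimator attains it.**

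Keywords: Heavy tails, fourth moment, sparse covariance, exact minimax constant, adaptation.

## I. Introduction

A covariance estimate is the input to principal component analysis, discriminant analysis and portfolio selection. In these applications the number of variables $d$ often exceeds the sample size $n$, and the data need not have light tails.

Heavy tails affect the sample covariance because a single large observation can dominate an entry. Fourth moments of the coordinates suffice to repair this. Each product of two coordinates then has finite variance, so the mean estimators of [2], [3] have sub-Gaussian deviations; see [4] for their use in covariance estimation. Under the stronger assumption of $L_4$–$L_2$ norm equivalence, optimal operator-norm rates without sparsity are given in [5], [6].

Sparsity prevents the $d^2$ entrywise errors from accumulating. For light tails, thresholding [7] is rate-optimal under row sparsity [8], and the thresholds can be estimated from the data [9]. For Gaussian data with $m\lesssim n/\log d$ nonzero off-diagonal entries, Rigollet and Tsybakov [10] prove a squared Frobenius lower bound of order $m\log(d^2/m)/n$ and an upper bound of order $m\log d/n$.

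For heavy tails, Avella-Medina et al. [11] threshold robust pilot estimators. Goes et al. [12] threshold Tyler's M-estimator, which recovers the shape matrix of an elliptical law. Recent metric-entropy bounds treat constrained covariance matrices under corruption [13] and constrained means under heavy tails [14], up to constant or logarithmic factors. Our starting point is Theorem 7 of the manuscript [1]. For $n\gtrsim\log d$, it gives an $\ell^1$-penalized Huber estimator the high-probability bounds
$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F\lesssim\sqrt{Ks\log d/n},\qquad \|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_1\lesssim s\sqrt{K\log d/n}.\tag{1}$$
The constants are unspecified, and both tuning parameters depend on $K$.

In this paper we keep the distributional assumption of [1] and prove two stronger results.

1. **Exact error (Theorem 7).** We determine the minimax error up to a factor $1+o(1)$ in both norms of (1). The underlying finite-sample bound implies (1) for every $n$. At a fixed confidence level it also replaces $\log d$ by $\log(ed^2/s)$.
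2. **Unknown $K$ (Theorem 11).** We give an estimator that uses neither $K$ nor $s$, and prove that its rate is optimal among such estimators. The price in squared Frobenius error, relative to (1), has order $\min\{(n/\log d)^{1/3},d\}$.

To our knowledge, neither result was previously known. Both have counterparts for sparse vectors. The constant 2 is attained adaptively in the Gaussian sequence model [15], [16]. Here the noise has an unknown law and arbitrary dependence, and the least favorable matrices must be positive semidefinite. In the sequence model with i.i.d. heavy-tailed noise, an unknown scale does not affect the rate for estimating the vector [17]. Theorem 11 shows that covariance estimation behaves differently.

*Notations.* $\|\cdot\|_q$ is the entrywise $\ell^q$ norm, so $\|\cdot\|_2=\|\cdot\|_F$. The version $\|\cdot\|_{q,\mathrm{off}}$ omits the diagonal. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^\top\mathbf B)$, and $\preceq$ is the positive semidefinite order. The derivative of the Huber loss is $\rho'_\alpha(z)=\max\{-\alpha,\min\{z,\alpha\}\}$. The constants $c,C$ and those in $\lesssim,\asymp$ are absolute.

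## II. Problem Formulation

We observe i.i.d. zero-mean vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, $d\ge3$, with covariance $\mathbf\Sigma^*$. Put $N=d(d-1)/2$. For $\theta\in[0,1]$ and $x\ge0$, define
$$h(\theta)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta),\qquad \tau(x)=h^{-1}\big(\min\{x/n,\log2\}\big).$$
Thus $h(\theta)$ is the Kullback–Leibler divergence of a random sign with mean $\theta$ from a fair sign. The series $h(\theta)=\sum_{k\ge1}\theta^{2k}/(2k(2k-1))$ shows that $h$ is convex in $\theta^2$ and that $\theta^2/2\le h(\theta)\le\theta^2$. Hence $\tau^q$ is concave for $q\in[1,2]$, and
$$\min\{1,x/n\}\le\tau(x)^2\le 2x/n,\qquad \tau(ax)\le\sqrt a\,\tau(x)\quad(a\ge1).\tag{2}$$

### A. Known Moment Bound

For $\theta\in(0,1)$, set
$$\beta=\operatorname{artanh}\theta,\qquad \gamma=\tfrac12(\beta/\theta-1),\qquad b=\tfrac12\theta\beta-\gamma.$$
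Let $u(z)$ be the projection of $z$ onto $[-\theta/(2b),\,\beta/(2\gamma)]$. We use the score
$$\psi_\theta(z)=u(z)-(\gamma/\beta)\big(u(z)^2-1\big).$$

From real numbers $z_1,\dots,z_n$, form an estimate $Y$ as follows.

1. Let $I_j$ be the interval with center $n^{-1}\sum_i\rho'_{\sqrt{n/j}}(z_i)$ and radius $4\sqrt{j/n}$. Project $0$ successively onto $I_1,\dots,I_n$, and call the result $\widetilde\mu$. This is a variant of the interval method of [3].
2. Call an integer $j$ with $1\le j<n\log2$ *rejected* if $n^{-1}\sum_i\psi_{\tau(j)}(\sigma z_i)\ge\tau(j)$ for some $\sigma\in\{-1,1\}$. Let $\hat\jmath$ be one more than the largest rejected integer, or $1$ if there is none.
3. Set $Y=\rho'_{\tau(\hat\jmath)}(\widetilde\mu)$ and $W=nh(|Y|)$, so that $|Y|=\tau(W)$.

Apply this to $z_i=x_{ik}x_{il}/\sqrt K$ to obtain $Y_{kl}$ and $W_{kl}$. Order the values with $k<l$ as $W_{(1)}\ge\dots\ge W_{(N)}$. The function $G(x)=e^x/(3+x)^3$ is increasing and log-convex on $[0,\infty)$. Given $\delta\in(0,1)$, select the $\hat r$ largest values, where
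$$\hat r=\max\{r:\ G(W_{(r)})\ge12N/(\delta r)\},\qquad\max\emptyset=0.\tag{3}$$
This is an instance of the e-BH rule of [18]. The symmetric matrix $\widehat{\mathbf\Sigma}$ equals $\sqrt K\,Y_{kl}$ on the diagonal and at the selected pairs, and is zero elsewhere.

### B. Unknown Moment Bound

Let $p=\log d/n$. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$, and put $\nu=24\log d/n'$. On the first part, compute the entrywise median-of-means matrix $\mathbf M$ with $\lceil32\log d\rceil$ equal blocks. Let $v=\|\mathbf M\|_\infty$.

Fix $a\in[1/d,1]$. For each integer $t\ge0$ with $2^{-t}\ge a$, define the *band* at level $y=2^{-t}v$ by
$$\mathcal G=\{(k,l):\ y/2<|M_{kl}|\le y\}.$$
For each nonempty band, proceed as follows.

1. Let $\mathbf T$ equal $\operatorname{sign}(M_{kl})$ on $\mathcal G$ and zero elsewhere. Put $\xi(\mathbf x)=\mathbf x^\top\mathbf T\mathbf x/|\mathcal G|$.
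2. Let $\hat\alpha$ be the smallest $\alpha\ge y$ for which the average of $\min\{\xi^2/\alpha^2,1\}$ over the second part is at most $\nu$. This calibration follows [4], [19].
3. Let $D$ be the average of $\rho'_{\hat\alpha}(\xi)$ over the third part, minus $\nu\hat\alpha$. *Accept* the band if $D\ge y/4$.

The matrix $\widetilde{\mathbf\Sigma}_a$ equals $\mathbf M$ on the accepted bands and is zero elsewhere. The tuning-free estimator $\widetilde{\mathbf\Sigma}$ is $\widetilde{\mathbf\Sigma}_{p^{1/3}}$ if $p^{1/3}\ge1/d$, and $\mathbf M$ otherwise.

Both estimators take polynomial time. Projecting either onto the positive semidefinite cone does not increase its Frobenius error.

## III. Theoretical Results

**Assumption 1.** *For every $j$, $\mathbb Ex_{ij}=0$ and $\mathbb Ex_{ij}^4\le K$. The matrix $\mathbf\Sigma^*$ has at most $m\le N$ nonzero entries above the diagonal.*

Let $\mathcal P(K,m)$ denote this class of laws. Put $s=d+2m$ and, for $m\ge1$, $L=\log(eN/m)$.

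**Remark 2.** This is the assumption of [1], with $K$ in place of its $\sigma^2$. Our $s$ is the support size used there when $m$ is exact and no variance vanishes. By Cauchy–Schwarz, $\mathbb E(x_{ik}x_{il})^2\le K$ for all $k,l$.

The first lemma explains why random signs are least favorable. Two-point laws are known to minimize the Kullback–Leibler divergence for given means and variances [20]. The lemma is an explicit dual certificate, of the kind used for moment classes in [21], modified to be uniformly Lipschitz. As $\theta\to0$, its coefficients reduce to those of Delyon's inequality [22].

**Lemma 3.** *For all $\theta\in(0,1)$ and $z\in\mathbb R$,*
$$\psi_\theta(z)\ge z-(\gamma/\beta)(z^2-1),\qquad e^{h(\theta)+\beta(\psi_\theta(z)-\theta)}\le1+\theta z+b(z^2-1).\tag{4}$$
*Moreover, $b,\gamma>0$, the function $\psi_\theta$ is $5/2$-Lipschitz, and $\psi_\theta\ge\psi_\theta(0)-15/(4\theta)$.*

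*Proof:* The series of $\operatorname{artanh}$ gives
$$\gamma=\sum_{k\ge1}\frac{\theta^{2k}}{2(2k+1)}\in\Big(0,\frac{\theta\beta}2\Big),\qquad b=\sum_{k\ge1}\frac{\theta^{2k}}{4k^2-1}\ge\frac{\theta^2}3.$$
Define
$$f_0(z)=h(\theta)+\beta(z-\theta)-\gamma(z^2-1),\qquad f_1(z)=1+\theta z+b(z^2-1).$$
We have $1-2b=\beta(1-\theta^2)/\theta=\beta/(\sinh\beta\cosh\beta)$, which lies in $(0,\sqrt{1-\theta^2})$. The discriminant $\theta^2-1+(1-2b)^2$ of $f_1$ is therefore negative, and $f_1>0$.

Since $h(\theta)=\theta\beta+\frac12\log(1-\theta^2)$,
$$f_0(\pm1)=\log(1\pm\theta)=\log f_1(\pm1),\qquad \frac{f_1'(\pm1)}{f_1(\pm1)}=\frac{\theta\pm2b}{1\pm\theta}=\beta\mp2\gamma=f_0'(\pm1).$$
So $f=\log f_1-f_0$ and $f'$ both vanish at $\pm1$. By Rolle's theorem, $f'$ has a third zero in $(-1,1)$. The function $f_1f'$ is a cubic with leading coefficient $2\gamma b>0$, so the signs of $f'$ are $-,+,-,+$. Hence $f\ge0$.

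The projection interval runs from the minimizer of $f_1$ to the maximizer of $f_0$. Thus $f_0(z)\le f_0(u(z))$ and $f_1(u(z))\le f_1(z)$. Combining these with $f\ge0$ gives
$$f_0(z)\le f_0(u(z))=h(\theta)+\beta(\psi_\theta(z)-\theta)\le\log f_1(z),$$
which is (4). Finally, the slope of $\psi_\theta$ lies between $0$ and $1+\gamma\theta/(\beta b)\le5/2$, and $\psi_\theta$ is constant to the left of $-\theta/(2b)\ge-3/(2\theta)$. ■

**Proposition 4.** *Let $z_1,\dots,z_n$ be i.i.d. with mean $\mu$ and $\mathbb Ez_i^2\le1$. Then $\mathbb E\exp\{cn(Y-\mu)^2\}\le2$. If $\mu=0$, then also $\mathbb E[(3+W)G(W)]\le4$.*

The proof is in Appendix A. These bounds concern one entry at a time, and the next argument needs nothing about the dependence between entries.

**Proposition 5.** *Suppose that Assumption 1 holds with $m\ge1$. Define $\Lambda>0$ by $\Lambda-3\log(3+\Lambda)=L+\log(12/\delta)$. For every $n$, with probability at least $1-\delta$, the following hold for all $q\in[1,2]$:*
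$$\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_{q,\mathrm{off}}\le\sqrt K\,(2m)^{1/q}\Big\{\Big(1+\frac1L\Big)\tau(\Lambda)+C\sqrt{\frac{\log(e/\delta)}n}\Big\},\tag{5}$$
$$\|\operatorname{diag}(\widehat{\mathbf\Sigma}-\mathbf\Sigma^*)\|_q\le C\,d^{1/q}\sqrt{K\log(e/\delta)/n}.\tag{6}$$

*Proof:* Rescale so that $K=1$. Let $\mathcal S$ be the set of pairs $k<l$ with $\Sigma^*_{kl}\ne0$. By Proposition 4 and the inequalities of Jensen and Markov, the average of $(Y_{kl}-\Sigma^*_{kl})^2$ over any fixed set of entries is at most $\log(6/\delta)/(cn)$ with probability at least $1-\delta/3$. Applied to the diagonal, this gives (6). Applied to $\mathcal S$, it gives
$$\|(\mathbf Y-\mathbf\Sigma^*)_{\mathcal S}\|_q\le Cm^{1/q}\sqrt{\log(e/\delta)/n}.\tag{7}$$
By Markov's inequality, with probability at least $1-\delta/3$ we also have
$$\sum_{k<l,\ (k,l)\notin\mathcal S}(3+W_{kl})G(W_{kl})\le12N/\delta.\tag{8}$$
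Work on the intersection of these three events.

Let $\mathcal V$ be the set of selected pairs outside $\mathcal S$. Each has $G(W)\ge12N/(\delta\hat r)$, so (8) gives
$$\sum_{\mathcal V}(3+W)\le\hat r\le m+|\mathcal V|.$$
Hence $\sum_{\mathcal V}W\le m$ and $\hat r\le3m/2$. Every selected pair therefore has $e^W\ge G(W)\ge 8N/m$, so $W\ge L$. By (2),
$$\sum_{\mathcal V}|Y|^q\le\tau(L)^q\sum_{\mathcal V}W/L\le m\,\tau(L)^q/L.\tag{9}$$

Let $\mathcal U$ be the set of unselected pairs in $\mathcal S$. List their $W$-values in decreasing order and pad with zeros to obtain $w_1,\dots,w_m$. The $r$th of these pairs has overall rank at least $r$, so (3) implies $G(w_r)\le12N/(\delta r)$. The padded zeros satisfy the same bound. By log-convexity and $m!\ge(m/e)^m$, the mean $\bar w$ satisfies
$$\log G(\bar w)\le L+\log(12/\delta)=\log G(\Lambda).$$
Thus $\bar w\le\Lambda$, and concavity of $\tau^q$ gives
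$$\sum_{\mathcal U}|Y|^q\le m\,\tau(\Lambda)^q.\tag{10}$$

Above the diagonal, the error equals $(\mathbf Y-\mathbf\Sigma^*)_{\mathcal S}+(\mathbf Y_{\mathcal V}-\mathbf Y_{\mathcal U})$. Since $\Lambda\ge L$, the bounds (7), (9) and (10) prove (5). ■

We have $\Lambda\lesssim L+\log(1/\delta)$. The choice $\delta=1/d$ therefore recovers both bounds in (1). The next proposition, proved in Appendix B, shows that the leading term of (5) is optimal.

**Proposition 6.** *Fix $q\in[1,2]$, and consider any sequence of $(n,d,m)$ with $L\to\infty$. If $m/d\to0$ or $L/n\to0$, then for every $\kappa<1$,*
$$\inf_{\check{\mathbf\Sigma}}\sup_{\mathcal P(K,m)}\Pr\Big\{\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|_{q,\mathrm{off}}\ge\kappa\sqrt K\,(2m)^{1/q}\tau(L)\Big\}\to1,$$
*where the infimum is over all estimators. Without either condition, the left side is eventually at least $2/3$ for some absolute $\kappa>0$.*

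Define the minimax error $\mathcal R_q$ as the infimum of all $r$ for which some estimator satisfies $\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|_{q,\mathrm{off}}\le r$ with probability at least $1-\delta$ throughout $\mathcal P(K,m)$. The estimator may depend on $K$ and $m$.

**Theorem 7.** *(exact minimax error) Fix $q\in[1,2]$. Let $n\to\infty$ and $1\le m=o(d^2)$. Let $\delta\le1/2$ satisfy $\log(1/\delta)=o(\min\{n,L\})$. Then $\mathcal R_q\asymp\sqrt K(2m)^{1/q}\tau(L)$. If $m/d\to0$ or $L/n\to0$, then*
$$\mathcal R_q=(1+o(1))\,\sqrt K\,(2m)^{1/q}\;h^{-1}\!\Big(\min\Big\{\frac{\log(eN/m)}n,\ \log2\Big\}\Big).\tag{11}$$
*The estimator $\widehat{\mathbf\Sigma}$, which uses neither $m$ nor $q$, attains these bounds. When $m/d$ is bounded away from zero, they also hold with the diagonal included in the loss. In particular, if $s\ge2d$ and $\log(d^2/s)=o(n)$, the minimax Frobenius and $\ell^1$ errors are asymptotic to*
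$$\sqrt{\frac{2K(s-d)\log(d^2/s)}n}\qquad\text{and}\qquad(s-d)\sqrt{\frac{2K\log(d^2/s)}n}.$$

*Proof:* The hypotheses give $L\to\infty$ and $\Lambda/L\to1$. By (2), $\tau(\Lambda)/\tau(L)\to1$ and $\sqrt{\log(e/\delta)/n}=o(\tau(L))$. Proposition 5 now gives the upper bound, and Proposition 6 gives the lower bounds. When $m/d$ is bounded away from zero, (6) is of smaller order than (11). For the last claim, use $2m=s-d$, $L=\log(d^2/s)+O(1)$, and $h(\theta)\sim\theta^2/2$ as $\theta\to0$. ■

For $m=o(d)$, formula (11) locates a sharp threshold. Estimating every off-diagonal entry by zero is asymptotically minimax if and only if $n\le(1+o(1))\log_2(d^2/m)$.

We turn to unknown $K$. Rare observations that are absent from the sample can bias many entries at once, by an amount that the data do not reveal. The next lemma, proved in Appendix C, shows that clipping a quadratic form produces a bias matrix between $\mathbf 0$ and $\mathbf\Sigma^*$. The sparsity of $\mathbf\Sigma^*$ then limits the total bias.

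**Lemma 8.** *Suppose that Assumption 1 holds and $n\ge C_0\log d$, where $C_0$ is a large absolute constant. Put $\epsilon=C\sqrt{Kp}$ with $C$ large enough. With probability at least $1-1/d$, we have $\|\mathbf M-\mathbf\Sigma^*\|_\infty\le\epsilon$, and for every nonempty band there is a matrix $\mathbf B$ such that*
$$\mathbf 0\preceq\mathbf B\preceq\mathbf\Sigma^*,\qquad\|\mathbf B\|_\infty\le\epsilon,\qquad -\epsilon\le D-\frac{\langle\mathbf T,\mathbf\Sigma^*-\mathbf B\rangle}{|\mathcal G|}\le0.\tag{12}$$

**Proposition 9.** *Let $a\in[1/d,1]$. On the event of Lemma 8,*
$$\|\widetilde{\mathbf\Sigma}_a-\mathbf\Sigma^*\|_F^2\lesssim Ks\,(a^2+p/a).$$

*Proof:* First consider the support of $\mathbf\Sigma^*$. Since $\langle\mathbf T,\mathbf M\rangle\ge|\mathcal G|y/2$, (12) gives $D\ge y/2-3\epsilon$. Every band with $y\ge12\epsilon$ is therefore accepted. A discarded entry thus has $|\Sigma^*_{kl}|\le13\epsilon+av$, while a retained entry has error at most $\epsilon$. As $v\le\sqrt K+\epsilon\lesssim\sqrt K$, the support contributes $O(s\epsilon^2+Ksa^2)$ to the squared error.

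Outside the support we have $|M_{kl}|\le\epsilon$, so only accepted bands with $y<2\epsilon$ contribute. For such a band, (12) and Cauchy–Schwarz give
$$|\mathcal G|\,y/4\le\langle\mathbf T,\mathbf\Sigma^*-\mathbf B\rangle\le|\mathcal G|^{1/2}\big(\|\mathbf\Sigma^*_{\mathcal G}\|_F+\|\mathbf B\|_F\big).$$
Here $\|\mathbf\Sigma^*_{\mathcal G}\|_F^2\le s(y+\epsilon)^2\le9s\epsilon^2$. The matrices $\mathbf B$ and $\mathbf\Sigma^*-\mathbf B$ are positive semidefinite, so their inner product is nonnegative. Therefore
$$\|\mathbf B\|_F^2\le\langle\mathbf B,\mathbf\Sigma^*\rangle\le\|\mathbf B\|_\infty\|\mathbf\Sigma^*\|_1\le s\epsilon(v+\epsilon).$$
Outside the support, the band thus contributes at most $|\mathcal G|y^2\lesssim s\epsilon(v+\epsilon)$.

Suppose there are $J\ge1$ such bands. Their levels are distinct dyadic multiples of $v$ in $[av,\min\{v,2\epsilon\}]$. Since $1+\log_2x\le2x$ for $x\ge1$, we have both $J\le2/a$ and $J\le4\epsilon/(av)$. Hence $J(v+\epsilon)\le6\epsilon/a$, and the total contribution is $O(s\epsilon^2/a)$. ■

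Say that an estimator *has adaptive rate $\varrho$* if
$$\Pr\{\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2\le\varrho\,K(d+2m)\}\ge1-1/d$$
for all $K>0$, all $0\le m\le N$, and all laws in $\mathcal P(K,m)$. The lower bound uses the standard device of a mixture component that may go unobserved, as in [3].

**Proposition 10.** *If $n\ge\log d$, every adaptive rate satisfies $\varrho\gtrsim\min\{p^{2/3},dp\}$.*

*Proof:* Put $\pi=p/4$ and $k=\min\{d,\lceil\pi^{-1/3}\rceil\}\ge2$. Let $\mathbf J$ be the $d\times d$ block-diagonal matrix with $\lfloor d/k\rfloor$ all-ones blocks of size $k$, padded with zeros. Define
$$Q=\mathcal N(\mathbf 0,\mathbf I-\mathbf J/k),\qquad P=(1-\pi)Q+\pi\,\mathcal N\Big(\mathbf 0,\frac{1-\pi}{\pi k}\mathbf J\Big).$$
The law $Q$ satisfies Assumption 1 with $K=3$ and $s\le dk$. The law $P$ has covariance $(1-\pi)\mathbf I$, and satisfies it with $K=3+3/(\pi k^2)$ and $s=d$. The squared Frobenius distance between the two covariance matrices is at least $\lfloor d/k\rfloor(k-1)/k\ge d/(4k)$.

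As measures, $P^n\ge(1-\pi)^nQ^n\ge d^{-1/2}Q^n$. The event that the estimator meets its guarantee for $Q$ thus has $P^n$-probability at least $d^{-1/2}(1-1/d)>1/d$. It must intersect the event that the estimator meets its guarantee for $P$. The triangle inequality gives
$$\frac d{4k}\le6\varrho dk+6\varrho d\Big(1+\frac1{\pi k^2}\Big)\le12\varrho d\Big(k+\frac1{\pi k^2}\Big).$$
Since $\pi k^3\le8$, we obtain $\varrho\ge\pi k/432$. ■

**Theorem 11.** *(optimal tuning-free rate) Let $n\ge C_0\log d$. Under Assumption 1, with probability at least $1-1/d$,*
$$\|\widetilde{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2\lesssim Ks\,\min\Big\{\Big(\frac{\log d}n\Big)^{2/3},\ \frac{d\log d}n\Big\}.$$
*No estimator has an adaptive rate that is smaller by more than an absolute constant factor.*

*Proof:* If $p^{1/3}\ge1/d$, apply Proposition 9 with $a=p^{1/3}$. Otherwise, Lemma 8 gives $\|\mathbf M-\mathbf\Sigma^*\|_F^2\le d^2\epsilon^2\lesssim Ks\,dp$. Optimality is Proposition 10. ■

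The loss relative to (1) occurs only when both parameters are unknown. Proposition 5 covers known $K$. If instead $s$ is known, keep the $s$ entries of $\mathbf M$ that are largest in absolute value. A nonzero entry is then discarded only if some zero entry is kept, in which case it has size at most $2\epsilon$. The squared error is at most $5s\epsilon^2\lesssim Ks\log d/n$.

## IV. Numerical Illustration

We report no simulations. The table evaluates (11), as squared error per nonzero off-diagonal entry with $K=1$. It compares this with the value $2L/n$ suggested by the Gaussian sequence model.

| $L/n$ | $\tau(L)^2$ | $2L/n$ |
|---|---|---|
| 0.020 | 0.040 | 0.040 |
| 0.131 | 0.250 | 0.262 |
| 0.368 | 0.640 | 0.736 |
| 0.693 | 1.000 | 1.386 |

The two agree when $L/n$ is small. When $n$ is comparable to $L$, the Gaussian formula overstates the minimax error.

## V. Conclusion

With a known fourth-moment bound, the minimax error is given by (11), and its leading term is already forced by data with values $\pm K^{1/4}$. Without that bound or the sparsity level, the best squared Frobenius rate exceeds (1) by a factor of order $\min\{(n/\log d)^{1/3},d\}$.

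Two questions remain open. When both $m\gtrsim d$ and $n\lesssim L$, we determine the minimax error only up to constants. For unknown $K$, we treat only the Frobenius loss.

## Appendix

### A. Proof of Proposition 4

*The preliminary estimate.* Clipping at $\alpha=\sqrt{n/j}$ changes the mean by at most $1/\alpha$. By Bernstein's inequality, with probability at least $1-2e^{-j}$ the center of $I_j$ is within
$$1/\alpha+\sqrt{2j/n}+4\alpha j/(3n)\le4\sqrt{j/n}$$
of $\mu$. If $\mu\in I_i$ for all $i\ge j$, the $j$th projection is within $8\sqrt{j/n}$ of $\mu$, and later projections do not increase this distance. Therefore
$$\Pr\{|\widetilde\mu-\mu|>8\sqrt{j/n}\}\le4e^{-j},\qquad1\le j\le n.\tag{13}$$

*The final clipping level.* We claim that, for $t>0$,
$$\Pr\{|\mu|-\tau(\hat\jmath)\ge t\}\le e^{-nt^2/70}.\tag{14}$$
By symmetry take $\mu\ge0$. We may assume $\tau(1)\le\mu-t$, since otherwise the event is empty. In particular, $t\le\mu\le1$. Let $j$ be the largest integer with $\tau(j)\le\mu-t/2$. Then $1\le j<n\log2$, and (2) gives $\tau(j)\ge\tau(j+1)/\sqrt2\ge t/3$.

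Write $\psi=\psi_{\tau(j)}$. By Lemma 3,
$$\mathbb E\psi(z_i)\ge\mu,\qquad\operatorname{Var}\psi(z_i)\le\frac{25}4,\qquad\mathbb E\psi(z_i)-\psi(z_i)\le\frac52+\frac{15}{4\tau(j)}\le\frac{14}t.$$
On the event in (14) we have $\hat\jmath\le j$, so $j$ is not rejected. The sample mean of $\psi$ is then at least $t/2$ below its expectation. The one-sided Bernstein inequality bounds this probability by
$$\exp\Big\{-\frac{nt^2/4}{2(25/4+7/3)}\Big\}\le e^{-nt^2/70}.$$

Now $|Y-\mu|\le\min\{2,|\widetilde\mu-\mu|\}+(|\mu|-\tau(\hat\jmath))_+$. By (13) and (14), both terms are sub-Gaussian at scale $n^{-1/2}$. This proves the first assertion.

*The case $\mu=0$.* The right side of the second inequality in (4) has expectation at most $1$, at both $z_i$ and $-z_i$. Since $nh(\tau(j))=j$, Markov's inequality shows that $j$ is rejected with probability at most $2e^{-j}$. As $W\le\hat\jmath$, we get $\Pr\{W>x\}\le4e^{-\lfloor x\rfloor}\le11e^{-x}$ for all $x\ge0$. The function $F(x)=(3+x)G(x)$ satisfies $0\le F'(x)\le e^x/(3+x)^2$. Hence
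$$\mathbb EF(W)\le\frac19+11\int_0^\infty\frac{dx}{(3+x)^2}<4.\qquad■$$

### B. Proof of Proposition 6

Rescale so that $K=1$. Fix $\eta\in(0,1/4)$ and an integer $\omega\ge2$. As in lower bounds for sparse vectors [16], we hide one signal in each of many disjoint sets of positions. The construction must also produce valid laws with no unintended correlations.

*Step 1: a prior on laws.* Take $A$ groups of $g$ *left* signs and $k$ pools of $R$ *right* signs. A *slot* consists of one group and one pool, so there are $H=Ak$ slots. The *candidates* of a slot are its $gR$ left–right pairs. Each slot independently draws a uniform candidate. The slot and its drawn pair are *active* if no other slot draws the same right sign.

Put
$$\bar u=\tau((1-\eta)L),\qquad\theta=\frac{\bar u}{1+(k-1)\bar u}\le\frac1k.$$
Given the draws, let the right signs be independent and fair. Given the right signs, let the left signs be independent, each with mean $\theta$ times the sum of the right signs actively paired with it. No right sign belongs to two active pairs. Hence two distinct signs have covariance $\theta$ if they form an active pair, and zero otherwise.

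Form $\mathbf x$ by repeating each left sign $c_1$ times and each right sign $c_2$ times. Fill the remaining coordinates with independent fair signs. The parameters are chosen as follows.

* If $m\le d/(3\omega)$, take $k=c_1=c_2=1$, $A=m$, $g=\lfloor d/(2m)\rfloor$ and $R=\lfloor d/2\rfloor$.
* Otherwise, take $g=1$, $k=\omega^3$, $c_2=\lceil m/d\rceil$, $c_1=\omega^2c_2$, $A=\lfloor m/((\omega^5+\omega^4)c_2^2)\rfloor$ and $R=\omega A$.

In the second case, the construction uses $A(\omega^2+\omega^4)c_2\le d$ coordinates. The number of nonzero entries above the diagonal is at most
$$Hc_1c_2+Ac_1^2/2+kRc_2^2/2=A(\omega^5+\omega^4)c_2^2\le m.$$
Also $c_2\le(1+3\omega)m/d$, so $\log A\ge L-O(1)$ for fixed $\omega$.

In both cases, all the laws belong to $\mathcal P(1,m)$, and
$$A/R\le1/\omega,\qquad\log(gR)\ge L-O(1),\qquad Hc_1c_2\ge\frac{(1-o(1))\,m}{1+1/\omega}.\tag{15}$$

*Step 2: active pairs are rarely located.* Fix an estimator. For a candidate $f$, let $a_f$ be the average of the estimator over the $2c_1c_2$ entries corresponding to $f$. Put $\mathcal E=\{f:a_f>\eta\theta\}$. Call a slot *crowded* if more than $L$ of its candidates lie in $\mathcal E$. Call it *found* if it is active, it is not crowded, and its drawn pair lies in $\mathcal E$.

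Fix a slot and condition on all other draws. Let $\mathcal F$ be the set of its candidates whose right sign no other slot has drawn. Then $|\mathcal F|\ge gR/2$. The slot is active exactly when it draws some $f\in\mathcal F$, and the status of the other slots is the same for all such $f$. Let $P_f$ be the resulting law of one observation. Let $Q$ be the law with this pair removed, which does not depend on $f$.

Write $\zeta,\zeta'$ for the left and right signs of $f$. Let $S$ be the sum of the at most $k-1$ other right signs actively paired with $\zeta$. Then
$$\frac{dP_f}{dQ}=\frac{1+\theta\zeta(S+\zeta')}{1+\theta\zeta S}=1+U\zeta\zeta',\qquad U=\frac\theta{1+\theta\zeta S}\in(0,\bar u].$$
Under $Q$, the sign $\zeta'$ is fair and independent of all other signs. Under $P_f$, the conditional mean of $\zeta\zeta'$ given $(\zeta,S)$ is therefore $U$. The log-likelihood ratio has mean $\mathbb Eh(U)\le h(\bar u)$. Its second moment is
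$$\mathbb E\big[h(U)^2+(1-U^2)\operatorname{artanh}^2U\big]\le2\bar u^2\le4h(\bar u),$$
where the second term is read as zero at $U=1$.

Since $nh(\bar u)\le(1-\eta)L$, Chebyshev's inequality shows that the $n$-sample log-likelihood ratio exceeds $(1-\eta/2)L$ with $P_f^n$-probability at most $16/(\eta^2L)$. Let $E_f$ be the event that $f\in\mathcal E$ and the slot is not crowded. Then $\sum_{f\in\mathcal F}Q^n(E_f)\le L$. A change of measure and (15) give
$$\frac1{|\mathcal F|}\sum_{f\in\mathcal F}P_f^n(E_f)\le\frac{16}{\eta^2L}+\frac{2L\,e^{(1-\eta/2)L}}{gR}=o(1).$$
So each slot is found with probability $o(1)$, uniformly over estimators.

*Step 3: the loss.* A slot is inactive with probability at most $1/\omega$. By Markov's inequality, with probability at least $1-1/(\eta\omega)-o(1)$, at most $\eta H$ slots are inactive or found. Work on this event. By Jensen's inequality,
$$\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|^q_{q,\mathrm{off}}\ge2c_1c_2\,\Delta,\qquad\Delta=\sum_f\big|a_f-\theta\,1\{f\text{ is active}\}\big|^q.$$
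Suppose that $\Delta<H\theta^q$. Then $|\mathcal E|\le H+H/\eta^q\le2H/\eta^2$, so for large $L$ at most $\eta H$ slots are crowded. At least $(1-2\eta)H$ active pairs then lie outside $\mathcal E$. Whether or not $\Delta<H\theta^q$, we conclude that
$$\|\check{\mathbf\Sigma}-\mathbf\Sigma^*\|^q_{q,\mathrm{off}}\ge2Hc_1c_2(1-2\eta)(1-\eta)^q\theta^q.$$
The worst-case probability of this inequality is at least its probability under the prior.

By (2), $\bar u\ge\sqrt{1-\eta}\,\tau(L)$. If $m/d\to0$, then eventually $k=1$ and $\theta=\bar u$. If $L/n\to0$, then $\bar u\to0$ and $\theta/\bar u\to1$. The first assertion follows from (15) by choosing $\eta$ small and then $\omega$ arbitrarily large. In all cases $\theta\ge\bar u/\omega^3$, so $\eta=1/8$ and $\omega=32$ give the second assertion. ■

### C. Proof of Lemma 8

By Chebyshev's inequality, each block mean is within $C\sqrt{Kp}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil32\log d\rceil$ block means violates this bound with probability at most $d^{-4}$. Hence $\|\mathbf M-\mathbf\Sigma^*\|_\infty\lesssim\sqrt{Kp}$, except with probability $d^{-2}$.

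Condition on a first part for which this holds, and fix a nonempty band. Then $y\le v\lesssim\sqrt K$, and Minkowski's inequality gives $\mathbb E\xi^2\le K$. The function $\phi(\alpha)=\mathbb E\min\{\xi^2/\alpha^2,1\}$ is continuous, nonincreasing and tends to zero. The same is true of its empirical version $\hat\phi$ on the second part.

At $\alpha_1=\max\{y,\sqrt{2K/\nu}\}$ we have $\phi(\alpha_1)\le\nu/2$. Chernoff's bound gives $\hat\phi(\alpha_1)\le\nu$, and hence $\hat\alpha\le\alpha_1$, except with probability $e^{-n'\nu/6}=d^{-4}$.

If $\phi(y)\le2\nu$, then $\phi(\hat\alpha)\le2\nu$. Otherwise choose $\alpha_0>y$ with $\phi(\alpha_0)=2\nu$. Chernoff's bound gives $\hat\phi(\alpha_0)>\nu$, and hence $\hat\alpha>\alpha_0$, except with probability $e^{-n'\nu/4}\le d^{-4}$. So, outside an event of probability $2d^{-4}$,
$$\phi(\hat\alpha)\le2\nu,\qquad\nu\hat\alpha\lesssim\sqrt{Kp}.\tag{16}$$

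Condition also on a second part that satisfies (16). The variable $\rho'_{\hat\alpha}(\xi)/\hat\alpha$ lies in $[-1,1]$ and has second moment at most $2\nu$. By Bernstein's inequality, its average over the third part is within $\nu$ of its mean, except with probability $2e^{-3n'\nu/16}\le2d^{-4}$. In that case,
$$-2\nu\hat\alpha\le D-\mathbb E\rho'_{\hat\alpha}(\xi)\le0.\tag{17}$$

Let $w(\mathbf x)=(1-\hat\alpha/|\xi(\mathbf x)|)_+$, with $w=0$ when $\xi=0$. Define $\mathbf B=\mathbb E[w(\mathbf x)\mathbf x\mathbf x^\top]$. Since $0\le w\le1$, we have $\mathbf 0\preceq\mathbf B\preceq\mathbf\Sigma^*$. Since $\Pr\{w>0\}\le\phi(\hat\alpha)\le2\nu$, Cauchy–Schwarz gives $\|\mathbf B\|_\infty\le\sqrt{2K\nu}$. Finally, $\rho'_{\hat\alpha}(\xi)=(1-w)\xi$, so
$$\mathbb E\rho'_{\hat\alpha}(\xi)=\langle\mathbf T,\mathbf\Sigma^*-\mathbf B\rangle/|\mathcal G|.$$
Together with (16) and (17), this proves (12).

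There are at most $1+\log_2d\le d$ bands. The total failure probability is therefore at most $d^{-2}+4d^{-3}\le1/d$. ■
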